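# Eventual Concavity of the Value of Information, One Alternative at a Time

Claude

*Autonomous unpublished manuscript*

In Bayesian ranking and selection, the value of information need not be concave in the numbers of measurements given to the alternatives. Frazier and Powell (2010) proved that it becomes jointly concave once all of these numbers are large. We give a short proof of their theorem that uses only one-variable calculus. At every sufficiently large allocation, Jensen's inequality supplies a concave function that touches the value of information from above, and this forces concavity. The argument needs no mixed derivatives, matrices, or passage to the perfect-information limit. It also gives an explicit threshold. A refinement of that threshold has the best possible order when there are many identical alternatives.

*Key words:* ranking and selection; value of information; concavity; Jensen's inequality

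## 1. Introduction

A decision maker who can test several options before committing to one must decide how to divide the tests. Two examples are the following:

- A grower assigns trial plots to seed varieties before planting one of them.
- An engineer assigns simulation runs to warehouse layouts before building one of them.

Both are ranking and selection (R&S) problems. If tests had diminishing returns, dividing a budget among the options would be a concave maximization problem. Returns can increase at first, however, because a few noisy tests seldom overturn a prior opinion. It is therefore useful to know how much testing guarantees diminishing returns.

This question has been studied in both economics and decision analysis. Radner and Stiglitz (1984) give conditions under which the value of information fails to be concave near zero. Moscarini and Smith (2002) show that, with finitely many states and actions, the marginal value of samples from one source eventually falls. Keppo et al. (2008) obtain explicit formulas for Gaussian information with two states and two actions, and Baker (2022) approximates the demand for samples from several sources. Whitmeyer (2024) recovers global concavity by measuring the amount of information differently.

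For R&S with independent normal priors, the central structural result is Theorem 2 of Frazier and Powell (2010). It says that the value of information is jointly concave wherever each sample size exceeds a suitable threshold. Their proof derives all first and second partial derivatives of an expected maximum and establishes their continuity. It then factors the Hessian and bounds eigenvalues near the perfect-information limit. The thresholds come from continuity and are not explicit. Wang and Powell (2016) quote the theorem in their study of submodularity, and we know of no other proof.

Our proof has two steps. First, the value of measuring one alternative against a random competitor is concave beyond a threshold that depends on the competitor only through a second moment. Second, convexity of the maximum bounds the full value of information by an average of such one-variable functions, with equality at any allocation we choose.

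The ingredients have precedents. The one-variable derivatives, which we rederive, are those behind Proposition 1, Theorem 1, and Lemmas 2 and 3 of Frazier and Powell (2010). We handle the random competitor with the argument for Chebyshev's inequality on oppositely ordered functions (Hardy et al. 1952). The averaging device was used by De Pierro (1995) to construct separable surrogate objectives in tomography, and is standard in majorization algorithms (Hunter and Lange 2004). Our contribution is to combine these tools so that the multivariate analysis is no longer needed.

Section 2 sets out the model. Section 3 treats one alternative, and §4 deduces the theorem. Section 5, which is not needed for the theorem, sharpens the threshold and examines identical alternatives. Section 6 concludes. All proofs are in the appendix, where the first two make up the complete proof of eventual concavity.

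## 2. The Ranking and Selection Model

There are $M$ alternatives with independent unknown values $\theta_i\sim\mathcal N(\mu_i,\sigma_i^2)$. A measurement of alternative $i$ returns $\theta_i$ plus independent centered normal noise of known variance $\lambda_i$. We allow $\sigma_i=0$ and $\lambda_i=0$. After taking $n_i$ measurements of each alternative $i$, the decision maker selects the one with the largest posterior mean.

Before the measurements are seen, the posterior means are distributed as

$$X_i(n_i)=\mu_i+s_i(n_i)Z_i,\qquad s_i(x)=\sigma_i\sqrt{\frac{x}{x+\lambda_i/\sigma_i^2}},$$

where $Z_1,\dots,Z_M$ are independent standard normals. When $\sigma_i\lambda_i=0$, this is read as $s_i(0)=0$ and $s_i(x)=\sigma_i$ for $x>0$. In every case $0\le s_i\le\sigma_i$. The value of information is

$$v(n)=\mathbb E\Big[\max_i X_i(n_i)\Big]-\max_i\mu_i. \tag{1}$$

As in Frazier and Powell (2010, Equation (4)), this formula defines $v$ on all of $\mathbb R_+^M$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $e_i$ for the $i$th unit vector.

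## 3. Varying a Single Alternative

Suppose that one alternative is measured $x$ times, and that its best competitor exceeds its prior mean by a random amount $\Delta$ of either sign. We will need to magnify changes in the alternative's predictive standard deviation by a factor $k$ about a reference level $t$. The following lemma allows for this. The ordinary, unmagnified problem is the case $k=1$.

**Lemma 1.** *Let $\sigma,a>0$, $k\ge1$, and $0\le t\le\sigma$, and put*

$$s(x)=\sigma\sqrt{\frac{x}{x+a}},\qquad r(x)=k\,s(x)-(k-1)t.$$

*Let $Z$ be standard normal, let $\Delta$ be independent of $Z$, and suppose $\max\{\sigma^2,\mathbb E[\Delta^2]\}\le D<\infty$. Then*

$$u(x)=\mathbb E\big[\max\{r(x)Z,\Delta\}\big]$$

*is concave on $[2kaD/\sigma^2,\infty)$.*

A large gap $|\Delta|$ delays diminishing returns, and $\Delta$ may be unbounded. The lemma holds nonetheless because each gap enters $u''$ with weight $\varphi(\Delta/r)$, which is smaller for larger gaps. The weighted mean of $\Delta^2$ is therefore no greater than its ordinary mean.

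## 4. The General Case

We now let all the sample sizes vary. For each $i$, define

$$D_i=\sum_{j=1}^M\big[(\mu_j-\mu_i)^2+\sigma_j^2\big],\qquad
N_i^*=\begin{cases}2M\lambda_iD_i/\sigma_i^4&\text{if }\sigma_i\lambda_i>0,\\[2pt] 1&\text{otherwise.}\end{cases} \tag{2}$$

The next result is Theorem 2 of Frazier and Powell (2010), with (2) in place of an unspecified threshold.

**Theorem 1.** *The value of information $v$ is concave on $Q=\{n\in\mathbb R_+^M: n_i\ge N_i^*\text{ for all }i\}$.*

Concavity in each coordinate separately would not imply this statement. The magnification in Lemma 1 closes that gap. A simultaneous change in $M$ posterior means is the average of $M$ changes, each affecting one alternative and each $M$ times as large. Because the maximum is convex, the simultaneous change is worth no more than the average worth of these separate changes. Lemma 1 with $k=M$ applies to each of them, so no interaction between alternatives has to be computed.

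**Remark 1.** Suppose $M=2$, $\sigma_2=0$, and $\sigma_1\lambda_1>0$, and let $d=|\mu_1-\mu_2|$. Then (2) gives $N_1^*=4\lambda_1(d^2+\sigma_1^2)/\sigma_1^4$. The exact inflection point, found by Frazier and Powell (2010, Theorem 1), is asymptotic to $\lambda_1d^2/(4\sigma_1^4)$ as $d/\sigma_1\to\infty$. In this regime, (2) is too large only by a factor tending to 16.

## 5. A Sharper Threshold and the Homogeneous Case

The factor $M$ in (2) comes from using only the convexity of the maximum. A change of winner involves just two alternatives, and this lets us replace $M$ by 2. The sum defining $D_i$ can also be replaced by an expected maximum.

**Proposition 1.** *Theorem 1 remains true if, for each $i$ with $\sigma_i\lambda_i>0$, we instead take*

$$N_i^*=\frac{4\lambda_i}{\sigma_i^4}\,\mathbb E\Big[\max_j(\theta_j-\mu_i)^2\Big].$$

Call a problem homogeneous if all alternatives share the same prior mean, prior variance $\sigma^2>0$, and noise variance $\lambda>0$. In such problems, the number of measurements per alternative needed for concavity grows logarithmically with $M$.

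**Proposition 2.** *In a homogeneous problem, $v$ is concave on the region where*

$$n_i\ge\frac{16\lambda}{\sigma^2}\log(\sqrt2\,M)\quad\text{for all }i.$$

*Conversely, there is an absolute constant $M_0$ with the following property. If $M\ge M_0$, $N\in\mathbb R_+^M$, and $v$ is concave on $\{n:n_i\ge N_i\text{ for all }i\}$, then*

$$N_i\ge\frac{\lambda}{4\sigma^2}(\log M-1)\quad\text{for all }i.$$

The reason is that the best of many well-measured competitors lies about $\sigma\sqrt{2\log M}$ above the common prior mean. Each alternative thus faces a large gap even though the prior favors none of them.

## 6. Conclusion

Eventual concavity in R&S follows from a one-variable estimate and the convexity of the maximum. This route also yields a region of concavity that can be written down from the prior and the noise variances before any sampling. Within that region, the continuous budget allocation problem is a concave maximization problem. The results do not assert that the best allocation for a given budget lies in the region.

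## Appendix. Proofs

### Proof of Lemma 1

For $\rho>0$ and $d\in\mathbb R$, direct integration gives

$$\mathbb E[\max\{\rho Z,d\}]=d\,\Phi(d/\rho)+\rho\,\varphi(d/\rho).$$

The first two derivatives in $\rho$ are $\varphi(d/\rho)$ and $d^2\rho^{-3}\varphi(d/\rho)$. Both are bounded uniformly in $d$ when $\rho$ is bounded away from zero. Wherever $r(x)>0$, we may therefore condition on $\Delta$ and differentiate under the expectation to obtain

$$u''=\mathbb E\Big[\Big(r''+\frac{(r')^2\Delta^2}{r^3}\Big)\varphi(\Delta/r)\Big]. \tag{3}$$

Logarithmic differentiation gives $s'/s=a/[2x(x+a)]$ and $s''/s'=-(a+4x)/[2x(x+a)]$, so

$$-\frac{r''}{(r')^2}=\frac{1+4x/a}{ks}. \tag{4}$$

Now let $x\ge2kaD/\sigma^2$, so that in particular $x\ge 2ka$. Then $s/\sigma\ge(s/\sigma)^2\ge1-a/x\ge1-1/(2k)$, and hence $r\ge ks-(k-1)\sigma\ge\sigma/2$. By (4),

$$-\frac{r''}{(r')^2}\ \ge\ \frac{4x}{ka\sigma}\ \ge\ \frac{8D}{\sigma^3}\ \ge\ \frac{D}{r^3}.$$

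Substituting this into (3) yields

$$\frac{r^3}{(r')^2}\,u''\ \le\ \mathbb E\big[(\Delta^2-D)\,\varphi(\Delta/r)\big]\ \le\ \mathbb E\big[(\Delta^2-D)\,\varphi(\sqrt D/r)\big]\ \le\ 0.$$

The middle inequality holds pointwise, because $\Delta^2-D$ and $\varphi(\Delta/r)-\varphi(\sqrt D/r)$ have opposite signs. The last holds because $\mathbb E[\Delta^2]\le D$. $\square$

### Proof of Theorem 1

If $M=1$, then $v=0$, so assume $M\ge2$. Fix $n\in Q$ and define

$$r_i(x)=Ms_i(x)-(M-1)s_i(n_i),\qquad \Delta_i=\max_{j\ne i}X_j(n_j)-\mu_i,$$

$$u_i(x)=\mathbb E\big[\max\{r_i(x)Z_i,\Delta_i\}\big].$$

The variable $\Delta_i$ is independent of $Z_i$. Also $\sigma_i^2\le D_i$, and

$$\mathbb E[\Delta_i^2]\le\sum_{j\ne i}\mathbb E\big[(X_j(n_j)-\mu_i)^2\big]\le D_i.$$

If $\sigma_i\lambda_i>0$, then Lemma 1 with $\sigma=\sigma_i$, $a=\lambda_i/\sigma_i^2$, $k=M$, $t=s_i(n_i)$, and $D=D_i$ shows that $u_i$ is concave on $[N_i^*,\infty)$. Otherwise $u_i$ is constant there.

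For $m\in Q$, let $Y^{(i)}$ be the vector $(X_j(n_j))_j$ with its $i$th entry replaced by $\mu_i+r_i(m_i)Z_i$. By the definition of $r_i$, the average of $Y^{(1)},\dots,Y^{(M)}$ is $(X_j(m_j))_j$. The largest entry of $Y^{(i)}$ has expectation $\mu_i+u_i(m_i)$. Convexity of the maximum therefore gives

$$v(m)\ \le\ U(m):=\frac1M\sum_{i=1}^M\big[\mu_i+u_i(m_i)\big]-\max_i\mu_i. \tag{5}$$

The function $U$ is concave on $Q$. Equality holds in (5) at $m=n$, where the vectors $Y^{(i)}$ all coincide. Thus, whenever $n=\alpha m+(1-\alpha)m'$ with $m,m'\in Q$ and $\alpha\in[0,1]$,

$$\alpha v(m)+(1-\alpha)v(m')\ \le\ \alpha U(m)+(1-\alpha)U(m')\ \le\ U(n)=v(n).$$

Since $n\in Q$ was arbitrary, $v$ is concave on $Q$. $\square$

### Proof of Proposition 1

Write $h(y)=\max_i y_i$. We first show that, for all $y,\delta\in\mathbb R^M$,

$$h(y+\delta)-h(y)\le\frac12\sum_{i=1}^M T_i,\qquad\text{where } T_i=h(y+2\delta_ie_i)-h(y). \tag{6}$$

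Let $j$ index a largest entry of $y$, and let $\ell$ index a largest entry of $y+\delta$. For $i\ne j$ we have $T_i\ge0$, because entry $j$ is unchanged. If $\ell=j$, then (6) follows from $T_j\ge2\delta_j$. If $\ell\ne j$, it follows by adding $T_j\ge y_\ell-y_j$ and $T_\ell\ge y_\ell+2\delta_\ell-y_j$.

Assume $M\ge2$ and fix $n$ in the new region. Define $\Delta_i$ and $u_i$ as in the preceding proof, but with $r_i(x)=2s_i(x)-s_i(n_i)$. Taking expectations in (6) with $y_i=X_i(n_i)$ and $\delta_i=X_i(m_i)-X_i(n_i)$ gives

$$v(m)\le v(n)+\frac12\sum_{i=1}^M\big[u_i(m_i)-u_i(n_i)\big], \tag{7}$$

with equality at $m=n$.

Put $\bar D_i=\mathbb E[\max_j(\theta_j-\mu_i)^2]$, which is at least $\sigma_i^2$. The vector $\theta$ is distributed as $(X_j(n_j))_j$ plus independent centered normal noise. Conditional Jensen's inequality therefore gives

$$\mathbb E[\Delta_i^2]\le\mathbb E\Big[\max_j(X_j(n_j)-\mu_i)^2\Big]\le\bar D_i.$$

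By Lemma 1 with $k=2$ and $D=\bar D_i$, the right side of (7) is concave on the new region; terms with $\sigma_i\lambda_i=0$ are again constant. The last step of the preceding proof now applies. $\square$

### Proof of Proposition 2

Jensen's inequality gives

$$\exp\Big(\tfrac14\mathbb E\big[\max_jZ_j^2\big]\Big)\le M\,\mathbb E\big[e^{Z_1^2/4}\big]=\sqrt2\,M.$$

The first claim then follows from Proposition 1.

For the converse, fix $i$, and put $a=\lambda/\sigma^2$, $s=s_i$, and $W=\max_{j\ne i}Z_j$. Let $n_j\to\infty$ in (1) for every $j\ne i$. By dominated convergence, $u(x)=\mathbb E[\max\{s(x)Z_i,\sigma W\}]$ is a pointwise limit of concave functions on $[N_i,\infty)$, and so is concave there. Let $L=\log M$ and $x_0=a(L-1)/4$. It suffices to prove that $u''(x_0)>0$ for large $M$.

Put $w=\sigma W/s(x_0)$. By (3) and (4) with $k=1$, the sign of $u''(x_0)$ is that of

$$I=\mathbb E\big[(w^2-L)\varphi(w)\big].$$

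If $L\ge5$, then $x_0\ge a$, so $W^2\le w^2\le2W^2$. On the event $\sqrt{L+1}\le W\le\sqrt{3L}$, the integrand is at least $\varphi(\sqrt{6L})=\varphi(0)M^{-3}$. It is nonnegative for larger $W$, and it is never less than $-L\varphi(0)$.

A union bound gives $\mathbb P\{W>\sqrt{3L}\}\le Me^{-3L/2}=M^{-1/2}$. Since $1-\Phi(z)\ge\varphi(z+1)$ for $z\ge0$, we also have

$$p:=\mathbb P\{W<\sqrt{L+1}\}\le\exp\big(-(M-1)\varphi(\sqrt{L+1}+1)\big)=\exp\big(-M^{1/2-o(1)}\big).$$

Consequently,

$$I\ge\varphi(0)\big[M^{-3}(1-p-M^{-1/2})-Lp\big].$$

The right side depends only on $M$ and is positive for all sufficiently large $M$. $\square$
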